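\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\col}{col}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PO}{\mathcal{P}_\Omega}
\newcommand{\Gv}{\Gamma_{\mathrm{video}}}
\newcommand{\Gt}{\Gamma_{\mathrm{traces}}}
\newcommand{\tn}[1]{\left|#1\right|_{\mathbb{T}}}

\title{Four Mirror Speeds for Fast Two-photon Microscopy:\\
Vernier Evenly-spaced Raster Acquisition (VERA)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neuroimaging with Oblong Random Acquisition (NORA) accelerates two-photon microscopy by scanning a few blurred lines per frame and completing the low-rank video. Random lines force the slow mirror to accelerate, so one would rather scan evenly spaced lines, holding the mirror speed fixed within each frame. We ask how many different speeds such a microscope needs. For videos of possibly overlapping cells, the answer is two for exact recovery and four for optimal accuracy. Consider $N$ pixels, $T$ frames, noise variance $\sigma^2$, and $R$ cells that are $h$ lines tall after blurring. With $j$ speeds and speedup $s$, we prove that the best achievable Cram\'er--Rao bound has order $\sigma^2sR\,(N+T+Rs^3g_j/h^2)$, where $g_2=s$, $g_3=\log s$ and $g_4=1$. The lower bound holds for every video in the model and every choice of spacings and offsets. The upper bound is attained by an explicit design, Vernier Evenly-spaced Raster Acquisition (VERA). It follows that the optimal rate $\sigma^2sR(N+T)$ can be guaranteed up to speedups of order $h^{3/4}$ with two speeds and $h/(\log h)^{1/3}$ with three. Four speeds reach $(1-o(1))h/2$, and no number of speeds can exceed $h/2$ even without noise. We also give a finite-noise guarantee for a spectral reconstruction, and show that nuclear-norm minimization can fail on the same scans.
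\end{abstract}

\section{Introduction}

The frame rate of a raster-scanning microscope is set by the number of lines in a frame. Whang, Thomas, Yi and Charles~\cite{nora} proposed to scan a small random subset of the lines, to elongate the point-spread function (PSF) across the lines, and to fill in the rest by matrix completion. In biophysical simulations their design, NORA, preserves neural activity at speedups of 10 to 20, with no prior image of the tissue.

Random lines are awkward to produce, because the slow galvanometer must change speed from one line to the next. Whang et al.\ note this limitation and suggest evenly spaced lines, provided that the frames differ enough from one another. They do not say how much difference is enough, and their analysis, which treats the samples as independent, does not cover this case. The obvious choice is interlacing: keep one spacing and shift the offset. Interlacing cannot work from low rank alone. Frames with different offsets share no line, so nothing relates the brightness of a cell in one group of frames to its brightness in another. The mirror must therefore use different speeds in different frames. How many speeds are needed, and which?

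We answer this question with bounds that match up to constants in the number of pixels, the number of frames, the rank, the speedup and the cell heights. Two speeds determine the video, but may amplify noise by a factor that grows with the speedup. A third speed reduces this factor to a logarithm, and no choice of three speeds removes it. A fourth does. The four speeds can agree to within a factor $1+o(1)$, so all frames take nearly the same time.

\section{Background}

\textbf{Matrix completion:} A low-rank matrix can be recovered from randomly chosen entries by nuclear-norm minimization~\cite{cr}, and the optimal order of the sample size is now known~\cite{hariri,yan}. When a fraction $1/s$ of the entries is seen in noise, the benchmark squared error is $\sigma^2sR(N+T)$~\cite{cp}. For deterministic patterns, nuclear-norm guarantees are available when the observation graph has a large spectral gap~\cite{bj,bv,lee}. Proposition~\ref{prop:nuc} shows that such guarantees cannot cover our scans. Uniqueness has also been studied for generic matrices~\cite{pbn} and for regularly sampled tensors~\cite{kan}. These results do not determine the noise cost of limiting the number of spacings.

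\textbf{Estimation on graphs:} The error in estimating values on a graph from noisy differences is an effective resistance. It grows linearly on one-dimensional grids and logarithmically on two-dimensional grids, and is bounded in three dimensions~\cite{bh,rff}. Related graph quantities control the completion of additive and rank-one matrices~\cite{kt,cxy}. This known trichotomy underlies our three rates. What we add is that line spacings play the role of dimensions, that no choice of spacings does better, and the sharp dependence on cell height, at any rank and with overlapping cells.

\textbf{Combining periods:} The Fine--Wilf theorem~\cite{fw} says for how long two sequences with different periods can agree. Coprime periods are used in this spirit in array processing~\cite{vp} and shearing interferometry~\cite{ew}. We use the theorem itself for exact recovery, and prove a quantitative counterpart for noisy recovery. The increments $1,m,m^2$ in our design are borrowed from the loop networks of Wong and Coppersmith~\cite{wc}.

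\section{VERA System Design}

VERA keeps the optics of NORA and changes the scan schedule and the reconstruction.

\textbf{Data acquisition:} A frame has $L$ lines of $W$ pixels, so $N=LW$. Let $X\in\mathbb R^{N\times T}$ be the video and $B$ the blur. We work with the blurred video
\[
Z=BX=UV^T,\qquad \operatorname{rank}Z=R,
\]
which determines $X$ when $B$ is invertible. The columns $u_r$ of $U$ are the blurred footprints of the cells, and the columns $v_r$ of $V$ are their time traces.

A \emph{comb} $c=(p,x)$, with spacing $p$ and offset $x\in\mathbb Z_p$, consists of the lines $\ell\equiv x\pmod p$. A \emph{schedule} assigns a comb to each frame. It has \emph{$j$ speeds and speedup $s$} if it uses at most $j$ spacings, all at least $s$. Here $s\ge2$ is an integer. We observe $Z$ on the resulting set $\Omega$ of entries, with independent $\mathcal N(0,\sigma^2)$ noise. For $j\in\{2,3,4\}$, VERA uses the spacings
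\begin{equation}\label{eq:vera}
s\quad\text{and}\quad s+m^i\quad(0\le i\le j-2),\qquad m=\lfloor s^{1/(j-1)}\rfloor .
\end{equation}
For example, $s=20$ and $j=4$ give $20,21,22,24$.

\textbf{Modeling the cells:} Let $U_\ell\in\mathbb R^{W\times R}$ be the part of $U$ on line $\ell$, and fix $\kappa\ge1$. We assume throughout that cell $r$ has a core interval $I_r$ of $h_r\ge2$ lines, inside an interval $J_r$ of at most $\kappa h_r$ lines, such that
\begin{equation}\label{eq:cells}
\frac1\kappa\sum_{r:\,\ell\in I_r}\frac{|\xi_r|^2}{h_r}\;\le\;\|U_\ell\xi\|^2\;\le\;\kappa\sum_{r:\,\ell\in J_r}\frac{|\xi_r|^2}{h_r}
\qquad\text{for all lines $\ell$ and all $\xi\in\mathbb C^R$.}
\end{equation}
Thus a line through the core of a cell can separate it from the other cells on that line. Cells may overlap and taper, and their positions are unknown. The oblong PSF enters by making the cells taller. We put $h=\min_rh_r$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\kappa$.

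Let $Q\in\mathbb R^{T\times R}$ have orthonormal columns $q_k$ spanning the traces, and let $Q_c$ hold its rows for the frames that use comb $c$. A schedule is \emph{balanced} if every comb of every spacing in use satisfies
\begin{equation}\label{eq:bal}
(\kappa s)^{-1}\Id\preceq Q_c^TQ_c\preceq \kappa s^{-1}\Id .
\end{equation}
This says that each comb sees a representative share of the activity, and it forces $T\ge Rs$. Suppose that the rows of $Q$ have squared norm at most $\mu R/T$, that $\kappa\ge16$, and that each frame draws a VERA comb uniformly at random. Then the matrix Chernoff bound~\cite{tropp} gives~\eqref{eq:bal} with high probability once $T\ge C\mu Rs\log(Rs)$. For independent Gaussian traces and a cyclic schedule, $T\ge Cs(R+\log s)$ suffices~\cite{ver}.

\textbf{Recovering the missing lines:} We reconstruct by subspace alignment, a known approach to blockwise missing data~\cite{jacobs,zz,sofi}. Let $P_c$ be the $N\times N$ projection onto the pixels of comb $c$.
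\begin{enumerate}
\item For each $c$, collect the frames that use $c$, and let $\widehat\Pi_c$ project onto the top $R$ left singular vectors of this data block.
\item Let $\widehat{\mathcal U}$ be the span of the $R$ lowest eigenvectors of $\widehat H=\sum_c(P_c-\widehat\Pi_c)$.
\item Fit each frame by least squares in $\widehat{\mathcal U}$, giving $\widehat Z$.
\end{enumerate}

\textbf{Measuring the noise gain:} To compare schedules independently of any algorithm, we use the Cram\'er--Rao bound of the rank-$R$ model. Let $\mathcal T=\{AQ^T+UC\}$ be the tangent space to the rank-$R$ matrices at $Z$, and let $\PO$ zero the unobserved entries. The Fisher information at unit noise is the symmetric operator $\F$ on $\mathcal T$ with $\langle\Delta,\F\Delta\rangle=\|\PO\Delta\|_F^2$. As in~\cite{nora}, traces are scored by regressing the video on the true footprints, that is, through $\mathcal R\Delta=U^+\Delta$. Define
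\[
\Gv=\tr(\F^{-1}),\qquad \Gt=\tr(\mathcal R\F^{-1}\mathcal R^*),
\]
with both infinite if $\F$ is singular. Multiplied by $\sigma^2$, these are the Cram\'er--Rao bounds on the total squared error of the video and of the traces. Our main result determines both.

\begin{theorem}\label{thm:main}
Let $2s\le h$ and $j\in\{2,3,4\}$, and put
\[
\Phi_j=s\,g_j(s)\sum_{r=1}^R\Big(\frac s{h_r}\Big)^2,\qquad g_2(s)=s,\quad g_3(s)=\log s,\quad g_4(s)=1 .
\]
\emph{(a)} Every schedule with $j$ speeds and speedup $s$ has
\[
\Gv\gtrsim sR\,(N+T+\Phi_j),
\]
and every balanced one also has $\Gt\gtrsim sR\,(T+\Phi_j)$. With $\Phi_j$ omitted, both bounds hold for any number of speeds.

\emph{(b)} If $2s+m^{j-2}\le h$, every balanced schedule with the spacings~\eqref{eq:vera} has
\[
\Gv\lesssim sR\,(N+T+\Phi_j),\qquad \Gt\lesssim sR\,(T+\Phi_j).
\]
\end{theorem}

The term $sRT$ would be present even if the footprints were known, and $sRN$ even if the traces were known. The term $sR\Phi_j$ is the cost of calibrating the combs against each other. A balanced schedule has $\Phi_4\le Rs\le T$, so with four speeds this cost is absorbed, and further speeds gain at most a constant factor.

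To see why the answer is four, index the combs of spacing $s$ by $\mathbb Z_s$. A comb of spacing $s+b$ that crosses a cell twice relates offset $x$ to offset $x+b$. With $j$ speeds these links form a graph that is at best a $(j-1)$-dimensional grid, and calibration errors stay bounded only from dimension three on. Appendix~\ref{app:main} gives the proof.

\section{Results}

\textbf{Exact recovery:} Without noise, two speeds suffice, and the largest possible speedup is exactly half the cell height.

\begin{theorem}\label{thm:exact}
\emph{(a)} If a schedule with speedup $s$ has one speed, or if some cell has $I_r=J_r$ and $h_r<2s$, then infinitely many matrices of rank at most $R$ agree with $Z$ on $\Omega$.

\emph{(b)} If $2s\le h$, the spacings are $s$ and $s+1$, and $Q_c$ has rank $R$ for all $2s+1$ combs, then $Z$ is the only such matrix.
\end{theorem}

Random lines reach their limit sooner. If each line is kept independently with probability $1/s$, a frame misses $J_r$ with probability at least $4^{-\kappa h_r/s}$. So once $s\ge4\kappa h/\log_2T$, some frame misses a whole cell with probability at least $1-e^{-\sqrt T}$, and low rank says nothing about that cell in that frame. The limit $h/2$ does not shrink with the length of the recording.

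\textbf{Speed limits in noise:} Let all cells have height $h$. By~\eqref{eq:cells}, at most $W$ cores meet any line, so $Rh\le N$. Theorem~\ref{thm:main} then shows that the best $j$-speed schedule exceeds the rate $sR(N+T)$ by a factor of order
\[
1+\frac{\Phi_j}{N+T}\;\le\;1+\Big(\frac sh\Big)^3g_j(s).
\]
The two sides have the same order when cells one pixel wide tile the field and $T\lesssim N$. Requiring the right side to stay bounded gives the third column of Table~\ref{tab}. The traces are affected however sparse the cells are. A balanced schedule matches the accuracy available with known footprints only if $T\gtrsim\Phi_j$, and for VERA this suffices. This gives the last column.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Speeds & Largest speedup, & Largest speedup, & Frames for optimal\\
 & exact recovery & optimal video error & traces at $s\asymp h$\\
\midrule
1 & no speedup & no speedup & impossible\\
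2 & $\lfloor h/2\rfloor$ & $\asymp h^{3/4}$ & $\asymp Rs^2$\\
3 & $\lfloor h/2\rfloor$ & $\asymp h/(\log h)^{1/3}$ & $\asymp Rs\log s$\\
4 or more & $\lfloor h/2\rfloor$ & $(1-o(1))\,h/2$ & $\asymp Rs$\\
\bottomrule
\end{tabular}
\caption{Limits of constant-speed scanning, uniformly over footprints of height $h$. ``Optimal'' means up to a constant factor. The last column refers to balanced schedules.}\label{tab}
\end{table}

\textbf{Recovery at finite noise:} The Cram\'er--Rao bound describes the small-noise limit. The reconstruction of Section~3 attains its order below an explicit noise level. Let $\rho$ be the $R$th singular value of $Z$, and put
\[
\lambda_*=\min\{1,(h/s)^2s^{-2/(j-1)}\}.
\]

\begin{theorem}\label{thm:finite}
In the setting of Theorem~\ref{thm:main}(b), suppose that $4T\le N$ and that no comb is used in more than $\kappa T/s$ frames. There is $c_0=c_0(\kappa)>0$ such that, if $\sigma s\sqrt N\le c_0\lambda_*\rho$, then for an event $\mathcal G$ of probability at least $1-8se^{-N/s}$,
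\[
\EE\big[\|\widehat Z-Z\|_F^2\,\big|\,\mathcal G\big]\lesssim\sigma^2sR\,(N+\Phi_j).
\]
\end{theorem}

\textbf{Comparison with nuclear-norm recovery:} Golfing arguments, including that of~\cite{nora}, need the normalized operator $s\F$ to be close to the identity. Appendix~\ref{sec:lower} shows that for any fixed number $j\geq2$ of speeds and $h\asymp s$, its smallest eigenvalue is $O(s^{-2/(j-1)})$. Four speeds are optimal for random noise because there are few such weak directions. The nuclear norm, however, can exploit a single one.

\begin{proposition}\label{prop:nuc}
Let $s$ be even, $B=\Id$, $W=1$ and $L=h=5s/2$, and let $Z$ be a nonzero constant matrix. Use every comb of~\eqref{eq:vera} equally often. For all large $s$, every minimum nuclear-norm completion of the noiseless samples has distance at least $c_1\|Z\|_F$ from $Z$, where $c_1>0$ is absolute.
\end{proposition}

\section{Discussion}

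The suggestion in~\cite{nora} to scan evenly spaced lines is sound, provided that the spacing changes between frames as well as the offset. Our results also show how blur and scan complexity substitute for each other. To guarantee optimal video error at speedup $s$, the blurred cells must be of order $s^{4/3}$ lines tall with two speeds and $s(\log s)^{1/3}$ with three. With four speeds, $2s+s^{2/3}$ lines suffice.

\textbf{Limitations:} Our lower bounds concern the rank-$R$ model, which is the prior that NORA uses. Other priors, such as smooth traces, known cell outlines or a band limit, may do better. Errors are measured on the blurred video, and deblurring adds its usual amplification. We assume Gaussian noise, no motion and integer spacings. We do not claim that the noise threshold in Theorem~\ref{thm:finite} is sharp. Finally, we have not optimized constants or run simulations, and at speedups near 20 the logarithmic gain from a fourth speed may be small.

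\appendix
\section{Appendix: Proof of the VERA noise bounds}\label{app:main}

This appendix proves Theorem~\ref{thm:main}. We first reduce the upper bound to the spectrum of an alignment matrix. We then bound that spectrum, and finally prove the lower bound.

Write $d=j-1$, and let $\tn{\theta}$ be the distance from $\theta$ to the nearest integer. Put $U_c=P_cU$. Summing~\eqref{eq:cells} over lines gives, for $s\le h$ and a comb of spacing $p$,
\begin{equation}\label{eq:frame}
\frac1\kappa\Id\preceq U^TU\preceq\kappa^2\Id,\qquad
U_c^TU_c\preceq\frac{2\kappa^2}s\Id\ \text{ if }p\ge s,\qquad
U_c^TU_c\succeq\frac1{2\kappa p}\Id\ \text{ if }p\le h .
\end{equation}
Let $\Pi$ and $\Pi_c$ project onto $\col U$ and $\col U_c$, and put $\Lambda_c=P_c-\Pi_c$. The sum $\Pi^{(p)}$ of $\Pi_c$ over the combs of spacing $p$ is the projection onto the images $(U_\ell\psi(\ell))_\ell$ with $\psi$ a $p$-periodic sequence of vectors. The alignment matrix is
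\[
H=\sum_c\Lambda_c=\sum_p\big(\Id-\Pi^{(p)}\big).
\]

\subsubsection*{Reducing the upper bound to the alignment spectrum}

In part (b) all spacings lie in $[s,2s]$, so $U_c^TU_c\asymp s^{-1}\Id$. Lemma~\ref{lem:spec} below shows that $\ker H=\col U$ and that
\begin{equation}\label{eq:traces}
\tr H^+\lesssim N+\Phi_j,\qquad \tr(\Pi^{(p)}H^+)\lesssim Rs+\Phi_j .
\end{equation}
Consider the linear model in which $\Delta=AQ^T+UC\in\mathcal T$, with $U^TA=0$, is observed on $\Omega$ in unit noise. By the Gauss--Markov theorem, the two gains are at most the corresponding errors of any linear unbiased estimator of $\Delta$. The data for comb $c$ are $Y_c=P_cAQ_c^T+U_cC_c+E_c$, where $C_c$ holds the columns of $C$ for the frames that use $c$. Set
\[
\widehat A=H^+\sum_c\Lambda_cY_cQ_c(Q_c^TQ_c)^{-1},\qquad
\widehat C_c=U_c^+(Y_c-\widehat AQ_c^T).
\]
Both are unbiased, since $\Lambda_cU_c=0$ and $H^+HA=A$. Write $A'$ and $C'$ for their errors. Independence of the $E_c$ and~\eqref{eq:bal} give
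\[
\EE\,A'A'^T=H^+\Big(\sum_c\tr\big((Q_c^TQ_c)^{-1}\big)\Lambda_c\Big)H^+\preceq\kappa sR\,H^+ .
\]
Next, $C'_c=U_c^+E_c-U_c^+\Pi_cA'Q_c^T$, with $\|U_c^+\|^2\lesssim s$ and $\|Q_c\|^2\lesssim1/s$. Hence
\[
\EE\|C'\|_F^2\lesssim sRT+\sum_c\EE\|\Pi_cA'\|_F^2
\lesssim sRT+sR\sum_p\tr(\Pi^{(p)}H^+)\lesssim sR(T+\Phi_j),
\]
where we used $Rs\le T$. The squared error in the traces is $\|C'\|_F^2$, and the squared error in the video is $\|A'\|_F^2+\|UC'\|_F^2$. Together with~\eqref{eq:traces}, this proves part (b).

\subsection{Bounding the distance between periodic sequences}

\begin{lemma}\label{lem:fw}
Let $s\le p\le2s$, and let $I$ be an interval of $n\ge s+p$ integers. If $\phi(\ell)=\sum_{a\in\mathbb Z_s}\hat\phi(a)e^{2\pi ia\ell/s}$ and $\psi$ is $p$-periodic, then
\[
\frac1n\sum_{\ell\in I}|\phi(\ell)-\psi(\ell)|^2\gtrsim\sum_{a\in\mathbb Z_s}\min\big\{1,(n/s)^2\tn{ap/s}^2\big\}\,|\hat\phi(a)|^2 .
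\]
\end{lemma}

\begin{proof}
Let $K=\max\{1,\lfloor n/(2p)\rfloor\}$, so $K\ge n/(8s)$. For $1\le k\le K$ we have $n-kp\ge\max\{s,n/3\}$. The set of $\ell$ with $\ell,\ell+kp\in I$ therefore contains at least $n/(6s)$ disjoint full periods of $\phi$. Since $\psi(\ell+kp)=\psi(\ell)$, Parseval's identity gives
\[
4\sum_I|\phi-\psi|^2\ge\sum_{\ell,\,\ell+kp\in I}|\phi(\ell+kp)-\phi(\ell)|^2
\ge\frac n6\sum_a4\sin^2(\pi kap/s)\,|\hat\phi(a)|^2 .
\]
We average over $k$. It remains to show that $S=K^{-1}\sum_{k=1}^K\sin^2(\pi k\theta)\gtrsim\min\{1,K^2\theta^2\}$ for $0<\theta\le\frac12$. If $K\theta\ge1$, then $|\sum_k\cos2\pi k\theta|\le1/(2\theta)$ gives $S\ge\frac14$. Otherwise let $K'=\min\{K,\lfloor1/(2\theta)\rfloor\}\ge K/4$. For $k\le K'$ we have $\sin(\pi k\theta)\ge2k\theta$, so $S\ge K^2\theta^2/48$.
\end{proof}

\subsection{Bounding the number of resonant frequencies}

A frequency is hard to calibrate if it is nearly periodic for all the spacings at once. For a set of at most $d+1$ spacings with smallest element $p$, define
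\[
\delta(a)=\max_{p'}\tn{ap'/p},\qquad a\in\mathbb Z_p,
\]
where $p'$ ranges over the set.

\begin{lemma}\label{lem:bohr}
\emph{(a)} For every such set, the $k$th smallest value of $\delta$ on $\mathbb Z_p$, counted with multiplicity, is at most $(k/p)^{1/d}$.

\emph{(b)} For the set~\eqref{eq:vera}, $\delta(a)\ge\delta_0=2^{-d}s^{-1/d}$ for all $a\ne0$, and $\sum_{a\ne0}\delta(a)^{-2}\lesssim s\,g_j(s)$.
\end{lemma}

\begin{proof}
(a) This is the pigeonhole bound for Bohr sets~\cite{tv}. The $p$ points $(ap'/p)_{p'\ne p}$ lie in a torus of dimension at most $d$. By averaging over translates, some cube of side $(k/p)^{1/d}$ contains $k$ of them. Subtract one of these $k$ residues from each of them.

(b) Here $\delta(a)=\max_{0\le i<d}\tn{am^i/s}$ and $m^d\le s\le(2m)^d$. If $a\neq0$ and $\delta(a)<1/(2m)$, then $\tn{am^{i+1}/s}=m\tn{am^i/s}$ for each $i<d$, so $\delta(a)\ge m^{d-1}/s\ge2^{-d}/m$. In either case $\delta(a)\ge\delta_0$. Applied to differences, this shows that the points $(am^i/s)_i$ are $\delta_0$-separated in the maximum norm. For $t\ge\delta_0$, at most $(3t/\delta_0)^d$ of them lie within $t$ of the origin. The $k$th smallest value of $\delta$ on nonzero residues is thus $\gtrsim(k/s)^{1/d}$. Finally, $\sum_{k<s}(s/k)^{2/d}\lesssim s\,g_j(s)$ for $d=1,2,3$.
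\end{proof}

\subsection{Bounding the alignment spectrum}

\begin{lemma}\label{lem:spec}
In the setting of Theorem~\ref{thm:main}(b), $\ker H=\col U$, all nonzero eigenvalues of $H$ are $\gtrsim\lambda_*$, and~\eqref{eq:traces} holds.
\end{lemma}

\begin{proof}
Split $f\in\mathbb C^N$ as $f_0+f_1$, where $f_0=\Pi^{(s)}f=(U_\ell\phi(\ell))_\ell$ and $\phi:\mathbb Z\to\mathbb C^R$ is $s$-periodic. By~\eqref{eq:frame} and Parseval's identity, $f\mapsto(\hat\phi,f_1)$ is a linear bijection onto $\mathbb C^{Rs}\times\ker\Pi^{(s)}$, and
\[
\|f\|^2\asymp\|f_1\|^2+\sum_{r,a}|\hat\phi_r(a)|^2 .
\]
We have $\|f_1\|^2\le\langle f,Hf\rangle$. Hence for each spacing $p$,
\[
\|(\Id-\Pi^{(p)})f_0\|\le\|(\Id-\Pi^{(p)})f\|+\|f_1\|\le2\langle f,Hf\rangle^{1/2}.
\]
On the other hand, for some $p$-periodic $\psi$, the lower bound in~\eqref{eq:cells} separates the cells:
\[
\|(\Id-\Pi^{(p)})f_0\|^2=\sum_\ell\|U_\ell(\phi(\ell)-\psi(\ell))\|^2
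\ge\frac1\kappa\sum_r\frac1{h_r}\sum_{\ell\in I_r}|\phi_r(\ell)-\psi_r(\ell)|^2 .
\]
Since $h_r\ge s+p$, Lemma~\ref{lem:fw} applies to each cell. Summing over the spacings yields
\[
\langle f,Hf\rangle\gtrsim\|f_1\|^2+\sum_{r,a}\mu_{r,a}|\hat\phi_r(a)|^2,\qquad
\mu_{r,a}=\min\{1,(h_r/s)^2\delta(a)^2\}.
\]
By the Courant--Fischer theorem, the ordered eigenvalues of $H$ dominate, up to a constant, the ordered list formed by the $\mu_{r,a}$ and $N-Rs$ ones. By Lemma~\ref{lem:bohr}(b), this list has exactly $R$ zeros and its other entries are $\gtrsim\lambda_*$. As $HU=0$, the first two claims follow. The same lemma gives
\[
\sum_r\sum_{a\ne0}\mu_{r,a}^{-1}\le Rs+\sum_r(s/h_r)^2\sum_{a\ne0}\delta(a)^{-2}\lesssim Rs+\Phi_j .
\]
So for any $n\le N$, the $n$ largest eigenvalues of $H^+$ sum to $\lesssim n+Rs+\Phi_j$. Taking $n=N$ gives the first bound in~\eqref{eq:traces}. Taking $n=\operatorname{rank}\Pi^{(p)}\le2Rs$ gives the second.
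\end{proof}

\subsection{Bounding the gain of an arbitrary schedule}\label{sec:lower}

We now prove part (a). We may assume that $\F$ is invertible, and we complexify $\mathcal T$.

\begin{lemma}\label{lem:test}
Let $\mathcal S$ be a linear map from $\mathcal T$ to a space of matrices. Suppose that $\|\sum_\alpha\gamma_\alpha\Psi_\alpha\|_F^2\le b\sum_\alpha|\gamma_\alpha|^2$ for all $\gamma$. Then for any nonzero $\Delta_\alpha\in\mathcal T$,
\[
\tr(\mathcal S\F^{-1}\mathcal S^*)\ge\frac1b\sum_\alpha\frac{|\langle\Psi_\alpha,\mathcal S\Delta_\alpha\rangle|^2}{\|\PO\Delta_\alpha\|_F^2}.
\]
\end{lemma}

\begin{proof}
The hypothesis says that $\sum_\alpha\Psi_\alpha\langle\Psi_\alpha,\cdot\,\rangle\preceq b\,\Id$. The trace is therefore at least $b^{-1}\sum_\alpha\langle\mathcal S^*\Psi_\alpha,\F^{-1}\mathcal S^*\Psi_\alpha\rangle$. Now apply Cauchy--Schwarz to $\F^{-1/2}\mathcal S^*\Psi_\alpha$ and $\F^{1/2}\Delta_\alpha$.
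\end{proof}

\textbf{The baseline terms:} Take $\mathcal S=\mathcal R$, $\Delta=u_re_t^T$ and $\Psi=e_re_t^T$. By~\eqref{eq:frame}, $\Gt\gtrsim sRT$, and also $\Gv\ge\Gt/\kappa$. Next take $\mathcal S=\Id$ and $\Delta=\Psi=e_iq_k^T$. A frame has at most $2N/s$ observed pixels, so $\sum_i\|\PO(e_iq_k^T)\|_F^2\le2N/s$. The reciprocals of these $N$ terms sum to at least $sN/2$, and hence $\Gv\ge sRN/2$. Neither argument uses the number of speeds.

\textbf{Two reductions:} If $s$ is bounded in terms of $\kappa$, then $\Phi_j\lesssim R\le T$ and we are done. So let $s$ be large.

Let $p$ be the smallest spacing. We claim that $p\le\kappa h$. Otherwise, for a cell with $h_r=h$, no frame scans two lines of $J_r$. Let $u'$ be $u_r$ restricted to one line of $I_r$, and let $q'$ be $q_1$ restricted to the frames that scan this line. Then $u'q_1^T-u_rq'^T$ is a nonzero element of $\mathcal T$ that vanishes on $\Omega$, which contradicts the invertibility of $\F$.

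It follows that the set $\mathcal A=\{a\in\mathbb Z_p:\tn{a/p}\ge1/h\}$ omits at most $2\kappa+1$ residues. By Lemma~\ref{lem:bohr}(a),
\begin{equation}\label{eq:sum}
\sum_{a\in\mathcal A}\delta(a)^{-2}\ge\sum_{2\kappa+1<k\le p}(p/k)^{2/d}\gtrsim s\,g_j(s).
\end{equation}

\textbf{Nearly invisible perturbations:} We modulate a footprint and compensate in its trace. Let $\omega=e^{2\pi i/p}$, and let $u_{r,a}$ be $u_r$ with line $\ell$ multiplied by $\omega^{a\ell}$. For each frame $t$, pick an integer $\ell_{r,t}$ in the residue class of its comb, inside $J_r$ when possible. Put $\zeta_{r,a}(t)=\omega^{a\ell_{r,t}}$. For $r,k\le R$ and $a\in\mathcal A$, define
\[
\Delta_{r,a,k}=u_{r,a}q_k^T-u_r(\zeta_{r,a}\odot q_k)^T\in\mathcal T,
\]
where $\odot$ is the entrywise product. If frame $t$ has spacing $p'$ and scans $\ell\in J_r$, then $\ell-\ell_{r,t}=np'$ with $|n|\le\kappa h_r/s$. Thus $|\omega^{a\ell}-\zeta_{r,a}(t)|\le2\pi\kappa(h_r/s)\delta(a)$. Since $\|P_cu_r\|^2\lesssim1/s$ and $\|q_k\|=1$,
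\begin{equation}\label{eq:energy}
\|\PO\Delta_{r,a,k}\|_F^2\lesssim s^{-1}(h_r/s)^2\delta(a)^2 .
\end{equation}
This holds however the combs are assigned to the frames.

\textbf{Testing the video:} Take $\Psi_{r,a,k}=(\Id-\Pi)u_{r,a}q_k^T$. By~\eqref{eq:cells},
\[
\langle\Psi_{r,a,k},\Delta_{r,a,k}\rangle=\|(\Id-\Pi)u_{r,a}\|^2
\ge\frac1\kappa\min_{\beta\in\mathbb C}\frac1{h_r}\sum_{\ell\in I_r}|\omega^{a\ell}-\beta|^2\ge\frac3{4\kappa},
\]
because $|\sum_{\ell\in I_r}\omega^{a\ell}|\le1/(2\tn{a/p})\le h_r/2$. Covering $J_r$ by full periods of length $p\le\kappa h_r$, we also get
\[
\Big\|\sum_{r,a}\gamma_{r,a}u_{r,a}\Big\|^2\le\sum_r\frac\kappa{h_r}\sum_{\ell\in J_r}\Big|\sum_a\gamma_{r,a}\omega^{a\ell}\Big|^2\le2\kappa^2\sum_{r,a}|\gamma_{r,a}|^2 .
\]
The $q_k$ are orthonormal, so Lemma~\ref{lem:test} applies with $b=2\kappa^2$. With~\eqref{eq:sum} and~\eqref{eq:energy} it gives
\[
\Gv\gtrsim sR\sum_r(s/h_r)^2\sum_{a\in\mathcal A}\delta(a)^{-2}\gtrsim sR\,\Phi_j .
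\]

\textbf{Testing the traces:} Let the schedule be balanced. Define $w_{a,k}\in\mathbb C^T$ to equal $p^{-1}\omega^{ax}Q_c(Q_c^TQ_c)^{-1}e_k$ on the frames of each comb $c=(p,x)$, and zero on frames with other spacings. On the frames of $(p,x)$ we have $\zeta_{r,a}=\omega^{ax}$. Therefore
\[
\langle w_{a,k},q_k\rangle=\frac1p\sum_x\omega^{-ax}=0,\qquad\langle w_{a,k},\zeta_{r,a}\odot q_k\rangle=1 .
\]
So $\Psi_{r,a,k}=e_rw_{a,k}^T$ has $|\langle\Psi_{r,a,k},\mathcal R\Delta_{r,a,k}\rangle|=1$. By~\eqref{eq:bal} and Parseval's identity, $\|\sum\gamma_{a,k}w_{a,k}\|^2\le(\kappa s/p)\sum|\gamma_{a,k}|^2$. Lemma~\ref{lem:test} with $b=\kappa$ now gives $\Gt\gtrsim sR\,\Phi_j$ as before. This completes the proof of Theorem~\ref{thm:main}. \qed

\medskip
The construction works for any number $j\ge2$ of speeds. For large $s$, some $a\in\mathcal A$ has $\delta(a)\lesssim s^{-1/(j-1)}$, and $\|\Delta_{r,a,k}\|_F^2\ge3/(4\kappa)$. By~\eqref{eq:energy}, the smallest eigenvalue of $s\F$ is $\lesssim(h/s)^2s^{-2/(j-1)}$, as stated in Section~4.

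\section{Appendix: Proofs of the recovery results}

\subsubsection*{Standard tools}

We use three known results.
\begin{itemize}
\item (Fine--Wilf~\cite{fw}.) Two sequences with coprime periods $p$ and $p'$ that agree on $p+p'-1$ consecutive integers are equal, and hence constant.
\item (Gaussian matrices~\cite{ver}.) An $n_1\times n_2$ standard Gaussian matrix has norm at most $\sqrt{n_1}+\sqrt{n_2}+t$ with probability at least $1-e^{-t^2/2}$.
\item (Davis--Kahan~\cite{dk}.) Let $H\succeq0$ have an $R$-dimensional kernel and all other eigenvalues at least $\lambda$, and let $\widehat H$ be symmetric with $\|\widehat H-H\|\le\lambda/4$. Then the largest angle between $\ker H$ and the span of the $R$ lowest eigenvectors of $\widehat H$ has sine at most $2\|\widehat H-H\|/\lambda$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:exact}}

(a) We apply the connectivity obstruction of~\cite{cr} to a single cell $r$. With one speed, let $S$ be a comb of that spacing that meets $I_r$. In the second case, let $S$ consist of one line of $I_r$ within $s-1$ of both ends. In both cases, the lines of $J_r$ scanned in any one frame lie all inside $S$ or all outside it. For $\gamma\ne0$, multiply $u_r$ by $\gamma$ on $S$, and divide $v_r$ by $\gamma$ in the frames that scan $S$. No sample changes. Since $u_r$ is nonzero both on and off $S$, different $\gamma$ give non-parallel footprints, and hence different videos.

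(b) Let $U'V'^T$ agree with $Z$ on $\Omega$, with $U'\in\mathbb R^{N\times R}$. By~\eqref{eq:frame} and the assumption on $Q_c$, each data block has rank $R$, so $\col(P_cU')=\col U_c$. Each column $f$ of $U'$ therefore satisfies $f_\ell=U_\ell\phi(\ell)=U_\ell\psi(\ell)$, where $\phi$ has period $s$ and $\psi$ has period $s+1$. By~\eqref{eq:cells}, $\phi_r=\psi_r$ on $I_r$, which has at least $2s$ lines. By Fine--Wilf, $\phi$ is constant. Hence $U'V'^T=UC$ for some $C$, and $C=V^T$ because every $U_c$ is injective. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

There are between $2s$ and $8s$ combs, each used in at least $R$ frames, so $T\ge2sR$. The number $N_c$ of pixels in a comb then satisfies $2R\le N/(4s)\le N_c\le2N/s$. In particular, $\operatorname{rank}\Lambda_c\ge N/(8s)$.

Write $Z=DQ^T$, so that the data blocks are $Y_c=P_cDQ_c^T+E_c$. Let $\mathcal G$ be the event that $\|E_c\|\le C_\kappa\sigma\sqrt{N/s}$ for every $c$. For a suitable $C_\kappa$ it has the stated probability. We condition on $\mathcal G$, which keeps the $E_c$ independent.

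\textbf{The local subspaces:} Let $\widehat\Lambda_c=P_c-\widehat\Pi_c$. The $(R+1)$st singular value of $Y_c$ is at most $\|E_c\|$, so $\|\widehat\Lambda_cDQ_c^T\|\le2\|E_c\|$. By~\eqref{eq:frame}, the $R$th singular value of $P_cD$ is $\gtrsim\rho/\sqrt s$. With~\eqref{eq:bal} we obtain
\begin{equation}\label{eq:local}
\|\widehat\Lambda_cD\|\lesssim\sigma\sqrt N,\qquad
\|\widehat\Pi_c-\Pi_c\|=\|\widehat\Lambda_c\Pi_c\|\lesssim\eta,\qquad
\eta:=\frac{\sigma\sqrt{sN}}\rho\le\frac{c_0\lambda_*}{\sqrt s}.
\end{equation}
The combs of one spacing are disjoint, so $M=\widehat H-H$ has norm $\lesssim\eta$. For small $c_0$, Lemma~\ref{lem:spec} and Davis--Kahan give $\widehat{\mathcal U}=\{f+Gf:f\in\col U\}$, where $G=(\Id-\Pi)G\Pi$ and $\|G\|\lesssim\eta/\lambda_*$.

\textbf{The global subspace:} The space $\widehat{\mathcal U}=\ker(\Id-\Pi-G)$ is invariant under $\widehat H$, so $(\Id-\Pi-G)\widehat H(D+GD)=0$. Using $HD=0$ and $GH=0$, this becomes
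\[
GD=-H^+(\Id-G)(MD+MGD).
\]
For small $c_0$ the term containing $MGD$ can be absorbed on the left, which leaves
\begin{equation}\label{eq:GD}
\|GD\|_F\lesssim\|H^+MD\|_F+\eta\lambda_*^{-2}\|\Pi MD\|_F .
\end{equation}
Split $MD=\sum_c\widehat\Lambda_cD$ as $\sum_c\Xi_c+\Upsilon$, where $\Xi_c=\Lambda_c\widehat\Lambda_cD$ and $\Upsilon=\sum_c(\Pi_c\widehat\Lambda_c)(\widehat\Lambda_cD)$. By~\eqref{eq:local} and the disjointness of the combs of each spacing, $\|\Upsilon\|_F\lesssim\eta\sigma\sqrt{sRN}$. Since $\Pi\Xi_c=0$ and $\eta\le\lambda_*$, \eqref{eq:GD} gives
\[
\|GD\|_F\lesssim\Big\|H^+\sum_c\Xi_c\Big\|_F+\sigma\sqrt{sRN}.
\]
Let $O$ be an orthogonal map of $\col\Lambda_c$, extended by the identity. Replacing $E_c$ by $OE_c$ preserves its conditional law. As $OD=D$, it replaces $Y_c$ by $OY_c$ and $\Xi_c$ by $O\Xi_c$. Hence the independent matrices $\Xi_c$ satisfy $\EE\,\Xi_c=0$ and $\EE\,\Xi_c\Xi_c^T=\tau_c\Lambda_c$, with
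\[
\tau_c=\EE\|\Xi_c\|_F^2/\operatorname{rank}\Lambda_c\lesssim\sigma^2sR
\]
by~\eqref{eq:local}. Therefore
\[
\EE\|GD\|_F^2\lesssim\sigma^2sR(\tr H^++N)\lesssim\sigma^2sR(N+\Phi_j).
\]

\textbf{Fitting the frames:} The matrix $\widetilde Z=(D+GD)Q^T$ has columns in $\widehat{\mathcal U}$ and lies at distance $\|GD\|_F$ from $Z$. Since $\|G\|\lesssim c_0/\sqrt s$, \eqref{eq:frame} gives $\|P_cz\|^2\gtrsim\|z\|^2/s$ for all $z\in\widehat{\mathcal U}$ when $c_0$ is small. On the frames of comb $c$, the matrix $P_c(\widehat Z-\widetilde Z)$ is the projection of $E_c-P_cGDQ_c^T$ onto the $R$-dimensional space $P_c\widehat{\mathcal U}$. Thus
\[
\|\widehat Z-\widetilde Z\|_F^2\lesssim\sum_c\big(sR\|E_c\|^2+\|P_cGD\|_F^2\big)\lesssim\sigma^2sRN+\|GD\|_F^2 .
\]
Taking expectations completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:nuc}}

Scale $Z$ to have entries $(NT)^{-1/2}$, so that $\|Z\|_F=\|Z\|_*=1$. Put $\epsilon=m^{j-2}/s$, which tends to $0$ as $s\to\infty$. Let $f_\ell=\sin(2\pi\ell/s)$, and let $\zeta_t$ be the value of $f$ on the first line of frame $t$. The mean of $f$ over the $5s/2$ lines is $\bar f=\frac2{5s}\cot(\pi/s)$, which tends to $\frac2{5\pi}$. The mean of $\zeta$ is $\bar\zeta=O(\epsilon)$, because $|\sum_{\ell=1}^pf_\ell|\le\epsilon s$ for each spacing $p$.

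For $0<\tau\le1$, consider the rank-one matrix $Z_\tau$ with entries $(NT)^{-1/2}e^{\tau(\zeta_t-f_\ell)}$. Uniformly in $s$,
\[
\|Z_\tau\|_*^2=\|Z_\tau\|_F^2=1-2\tau(\bar f-\bar\zeta)+O(\tau^2).
\]
Each frame scans at most three lines, and $|\zeta_t-f_\ell|\le4\pi\epsilon$ on each of them. Hence
\[
\|\PO(Z_\tau-Z)\|_*\le\sqrt N\,\|\PO(Z_\tau-Z)\|_F=O(\epsilon).
\]
The matrix $Z_\tau-\PO(Z_\tau-Z)$ agrees with $Z$ on $\Omega$. For a small fixed $\tau$ and all large $s$, its nuclear norm is at most $1-c_1$. Every minimizer $Z'$ therefore satisfies $\|Z'-Z\|_F\ge1-\|Z'\|_*\ge c_1$. \qed

\end{document}
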